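# The share filter: multi-layer FDR control for submodular measures of discovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discoveries can be redundant, so their number may say little about how much has been found. The p-filter addresses this by counting groups of hypotheses. We allow the amount found to be any nondecreasing submodular function of the rejection set, such as a rank, a covered volume, or the number of merges in a network. The error rate is the expected fraction of this amount that is lost when the false discoveries are deleted.

We introduce the *share filter*, which controls this error rate for any number of submodular measures at once, with no correction to the levels, when the p-values satisfy positive regression dependence (PRDS). It runs in polynomial time given an oracle for the measures, and it has the Benjamini-Hochberg (BH) procedure and the Simes test as special cases. For a fixed number of measures whose positive values span a polynomial range, it keeps nearly all discoveries of BH run at a logarithmically smaller level. For one measure, the signal strength it needs to recover a fixed fraction of a signal set's value is optimal among all procedures valid under PRDS. This holds up to constant factors in the strength and the fraction, in the worst case over how the measure extends to the other hypotheses. Finally, within classes of measures closed under simple operations, submodularity is exactly the condition under which one valid procedure can report everything that the BH argument supports at some threshold.

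## 1 Introduction

The false discovery rate (FDR) of Benjamini and Hochberg [4] permits more errors when more has been discovered. This is reasonable when each rejection is a separate finding. If a hundred rejections repeat one finding, however, they pay for several false rejections elsewhere, and each of those looks like a new finding [19].

Barber and Ramdas [2] responded by letting the scientist choose the units in which discoveries are counted. Their p-filter takes several partitions of the hypotheses, called layers, and returns one rejection set with group-level FDR control in every layer. We ask how far this can go. For which ways of measuring discovery is there an analogue of the BH procedure, and how strong must the signals be?

Let $v(S)$ be the amount discovered by rejecting the set $S$, and let $\mathcal H^0$ be the set of true nulls. We study the expectation of $1-v(S\setminus\mathcal H^0)/v(S)$. Our method divides $v(S)$ into *shares*, one for each member of $S$, and gives each member a p-value threshold inversely proportional to its share. A discovery on which much depends therefore needs strong evidence. We prove four main results.

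1. **Validity** (Theorems 1 and 2). For submodular measures and PRDS p-values, the share filter controls the error rate at the nominal level in finite samples. The bound holds even for the worst layer, selected after seeing the data.
2. **Power** (Theorem 3). Let $\Gamma$ be the sum over layers of $(1+\log(\text{range of the measure}))/\text{level}$. With uniform weights, the filter misses at most a fraction $\beta\Gamma$ of the discoveries of BH at level $\beta$, for every input and every $\beta$.
3. **Optimality** (Theorem 4). BH finds $k$ signals among $n$ hypotheses once their p-values are below $\alpha k/n$. For a submodular measure, $k$ is replaced by a *breakdown number* $b$, the fewest signals whose deletion destroys a given fraction of the value. The filter succeeds at p-values of order $\alpha b/n$. In the worst case, no procedure valid under PRDS reliably recovers a larger fraction at a larger order.
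4. **The role of submodularity** (Theorem 5). In a class of measures closed under deleting, substituting and adding hypotheses, the sets supported by the BH argument at different thresholds can always be reported together, at no cost in level, if and only if every measure is submodular.

Consider an example from network analysis. We test each pair of nodes for a link and report the connected components of the discovered graph. A natural measure is the number of *merges*, that is, the number of nodes minus the number of components. A true clique on $d$ nodes supplies $d(d-1)/2$ rejections but only $d-1$ merges. Roughly speaking, BH lets it pay for $\alpha d(d-1)/2$ false links, and in a large sparse graph almost every one of these is a false merge. For large $d$, most reported merges can then be false. No grouping of the pairs describes this measure, because whether a link is redundant depends on which cycles have been found. The share filter holds bridges to a strict threshold, and it lets links inside cliques through at a threshold $d/2$ times larger.

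**Related work** The p-filter was extended to weights and overlapping groups in [18], and to knockoffs and e-values in [13, 11]. These methods count prespecified groups. The closest procedures that allow other measures are Focused BH [14] and the generalized step-up procedure of Organ, Kenney and Gu [16]. Both use a common threshold for all p-values, and Section 3.3 compares them with ours. Taeb, Bühlmann and Chandrasekaran [22] define false discoveries through rank functions on partially ordered sets, in a spirit close to our criterion. The e-closure principle [23] gives a general representation of procedures that control an expected loss, including after post hoc choices. It leaves open which e-values to use and how to handle exponentially many constraints.

Our shares are a known object. They form the lexicographically optimal base of Fujishige [10], which in game theory is the egalitarian solution of Dutta and Ray [8, 7]. Our elimination algorithm has the form of the cost-sharing mechanisms of Moulin and Shenker [15]. Splitting one group discovery equally among its rejected members appears in the proofs of [2] and in the error criterion of [3], and the self-consistency argument is due to [6]. What we add is the connection between these ideas and the statistical results listed above.

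**Outline** Section 2 gives background. Section 3 treats one measure, and Section 4 treats several and studies power. Section 5 contains the optimality results, and Section 6 the algorithm. Section 7 concludes. Proofs are in Appendix A.

## 2 Background

We observe p-values $P\in[0,1]^n$, with an unknown set of nulls $\mathcal H^0\subseteq[n]$. We fix prior weights $w_i>0$ summing to one, and write $w(F)=\sum_{i\in F}w_i$. *Uniform weights* means $w_i=1/n$. All levels lie in $(0,1]$.

### 2.1 The BH procedure, the Simes test and positive dependence

The BH procedure at level $\alpha$ rejects the largest set $S$ with $P_i\le\alpha|S|/n$ for all $i\in S$. The Simes test [20] rejects the global null when this set is nonempty. We use the same two assumptions as [2]. For every $i\in\mathcal H^0$,

$$\mathbb P\{P_i\le t\}\le t\quad\text{for all }t\in[0,1],\tag{1}$$

$$t\mapsto\mathbb P\{P\in D\mid P_i\le t\}\ \text{ is nondecreasing for every nondecreasing set }D.\tag{2}$$

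Condition (2) is a form of the PRDS property of [5]. It holds for independent p-values. We need the following consequence.

**Lemma 1** ([2, Corollary 1]; see also [6]). *Under (1) and (2), if $i\in\mathcal H^0$ and $f:[0,1]^n\to(0,\infty)$ is coordinatewise nonincreasing, then $\mathbb E[\mathbf 1\{P_i\le f(P)\}/f(P)]\le1$.*

### 2.2 Measures of discovery

A *measure of discovery*, or simply a measure, is a function $v:2^{[n]}\to[0,\infty)$ that is nondecreasing under inclusion and has $v(\varnothing)=0$. It is fixed before the p-values are seen. It is *submodular* if

$$v(A\cup B)+v(A\cap B)\le v(A)+v(B)\quad\text{for all }A,B.$$

Equivalently, a discovery adds no more to a larger list than to a smaller one. Standard examples include:

- the number of discoveries, or the number of (possibly overlapping) groups containing one;
- the volume within a given distance of the discovered locations;
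- the rank of a set of vectors attached to the discoveries, the number of merges, or any other matroid rank;
- $\log\det(I+K_{S,S})$, for a positive semidefinite similarity matrix $K$.

This class is strictly larger than the class of weighted group counts. For a group count and three hypotheses, $\sum_iv(\{i\})-\sum_{i<j}v(\{i,j\})+v(\{1,2,3\})$ is the weight of the groups containing all three. For the merges made by the edges of a triangle, it equals $-1$.

Define

$$\mathrm{FDP}_v(S)=\frac{v(S)-v(S\setminus\mathcal H^0)}{v(S)},\tag{3}$$

where proportions with denominator $v(S)=0$ are taken to be zero. A procedure, possibly randomized, is *valid for $v$ at level $\alpha$* if $\mathbb E[\mathrm{FDP}_v]\le\alpha$ whenever (1) and (2) hold.

For $v(S)=|S|$, (3) is the usual false discovery proportion. For a group count, it is the fraction of discovered groups in which every discovery is false. This is at least the group FDP of [2], which counts only groups in which every hypothesis is null. A false discovery that is redundant with true ones does not contribute to (3). If such errors also matter, one can add $|S|$ as a further layer.

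## 3 Controlling FDR for one measure

### 3.1 Different discoveries call for different thresholds

For $t>0$, call a set $S$ *$t$-robust* if

$$v(S)-v(S\setminus F)\le\alpha\,v(S)\,\frac{w(F)}{t}\quad\text{for all }F\subseteq S.\tag{4}$$

Call $S$ *supported* if, for some $t>0$, it is $t$-robust and $P_i\le t$ for all $i\in S$. Taking $F=S\cap\mathcal H^0$ then gives

$$\mathrm{FDP}_v(S)\le\alpha\cdot\frac{w(\{i\in\mathcal H^0:P_i\le t\})}{t}.\tag{5}$$

For fixed $t$, the right side has mean at most $\alpha$. This is the reasoning behind BH. Indeed, for $v(S)=|S|$ and uniform weights, a nonempty set is $t$-robust exactly when $t\le\alpha|S|/n$, so BH reports the largest supported set.

For other measures there may be no largest supported set. Take $n=100$, $\alpha=0.1$ and uniform weights, and let $v$ count groups. Ten p-values of $0.01$ in one group form a supported set. So does a single p-value of $0.001$ in another group. Their union is not supported: it requires $t\ge0.01$, yet one deletion removes half its value. We would like to report all supported sets together, without paying for the search over $t$.

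### 3.2 The share filter

Let $v$ be submodular. For $S\subseteq[n]$ and $\lambda\ge0$, let $L_\lambda(S)$ be the largest minimizer of $v(A)-\lambda w(A)$ over $A\subseteq S$. The *share* of $i\in S$ is

$$\xi_i(S)=w_i\cdot\min\{\lambda\ge0:i\in L_\lambda(S)\}.$$

Informally, the shares spread $v(S)$ as evenly as possible, subject to no subset receiving more than it is worth alone. The next lemma collects classical properties of this allocation [10, 7], and we include a proof for completeness.

**Lemma 2.** *For submodular $v$, the shares are well defined and satisfy the following.*

*(a) $\sum_{i\in B}\xi_i(S)\le v(B)$ for all $B\subseteq S$, with equality for $B=S$.*

*(b) If $i\in S'\subseteq S$, then $\xi_i(S)\le\xi_i(S')$.*

*(c) If $c\ge0$ and $v(S)-v(S\setminus F)\le c\,w(F)$ for all $F\subseteq S$, then $\xi_i(S)\le c\,w_i$ for all $i\in S$.*

Part (a), applied to $B=S\setminus\mathcal H^0$, shows that

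$$\mathrm{FDP}_v(S)\le\mathrm{FSP}_v(S):=\frac{\sum_{i\in S\cap\mathcal H^0}\xi_i(S)}{v(S)}.\tag{6}$$

We call the right side the *false share proportion*. For $i\in S$, define

$$\tau_i(S)=\frac{\alpha\,w_i\,v(S)}{\xi_i(S)},\tag{7}$$

with $\tau_i(S)=\infty$ if $\xi_i(S)=0$. A set $S$ is *self-consistent* if $P_i\le\tau_i(S)$ for all $i\in S$. The share filter reports the union $\widehat S$ of all self-consistent sets.

**Theorem 1.** *Let $v$ be a submodular measure. For every $P$, the set $\widehat S$ is self-consistent and contains every supported set. Under (1) and (2),*

$$\mathbb E[\mathrm{FDP}_v(\widehat S)]\le\mathbb E[\mathrm{FSP}_v(\widehat S)]\le\alpha\,w(\mathcal H^0).$$

In the example of Section 3.1, the shares in the union are $1/10$ and $1$. The thresholds are $0.02$ and $0.002$, so both groups are reported.

Sometimes the goal is a list with no redundancy, such as a spanning forest or a linearly independent set of features. The shares provide such a list with control of the ordinary FDR.

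**Corollary 1.** *Let $v$ be the rank function of a matroid. Given $P$, one can draw a random basis $B$ of $\widehat S$ that includes each $i\in\widehat S$ with probability $\xi_i(\widehat S)$. Then $|B|=v(\widehat S)$, and under (1) and (2),*

$$\mathbb E\left[\frac{|B\cap\mathcal H^0|}{1\vee|B|}\right]\le\alpha\,w(\mathcal H^0).$$

### 3.3 Existing work: special cases and common thresholds

With uniform weights, $v(S)=|S|$ has shares $1$, and $v(S)=\mathbf 1\{S\ne\varnothing\}$ has shares $1/|S|$. In both cases $\tau_i(S)=\alpha|S|/n$, which gives the BH procedure and the Simes test.

Next let $v$ count the groups of a partition $A_1,\dots,A_G$, and put $w_i=1/(G|A_g|)$ for $i\in A_g$. Then $\xi_i(S)=1/|S\cap A_g|$, and

$$\tau_i(S)=\frac{\alpha\,v(S)}{G}\cdot\frac{|S\cap A_g|}{|A_g|}.$$

The filter thus selects groups by applying BH to their Simes p-values, and runs BH inside each selected group at level $\alpha v(\widehat S)/G$. This is the two-step procedure of [3, 17] with equal levels.

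For a general submodular $v$ with $a_i=v(\{i\})>0$, the procedure of [16, Theorem 2] rejects $T_t=\{i:P_i\le t\}$ for the largest $t$ such that

$$t\sum_{i=1}^na_i\le\alpha\,v(T_t).\tag{8}$$

It controls the mean of $v(S\cap\mathcal H^0)/v(S)$. That criterion is stricter than (3), so the procedure is also valid in our sense. Take $w_i\propto a_i$. Since $v(S)-v(S\setminus F)\le\sum_{i\in F}a_i$, the set selected by (8) is supported, and so the share filter always contains it.

For a matroid rank with all $a_i=1$, (8) is also the threshold of Focused BH [14] with a filter that keeps one basis. Corollary 1 gives the same FDR guarantee for a list that is never shorter.

The difference in thresholds can be large. Let $S$ be a union of disjoint $d$-cliques with $k$ edges in all, let $v$ count merges, and use uniform weights. By symmetry each share is $2/d$, so $\tau_i(S)=\alpha k/n$, exactly as for BH. For the same set, (8) allows only $(2/d)\cdot\alpha k/n$.

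## 4 Multilayer FDR control

Now let $v_1,\dots,v_M$ be submodular measures, with levels $\alpha_1,\dots,\alpha_M$ and common weights $w$. No relation between the measures is assumed. Define $\tau_i^m(S)$ by (7) for each layer $m$, and put

$$\tau_i(S)=\min_{m}\tau_i^m(S).$$

Self-consistent sets and their union $\widehat S$ are defined as before. A set is now $t$-robust if (4) holds in every layer, and supported sets are defined accordingly.

**Theorem 2.** *Let $v_1,\dots,v_M$ be submodular measures. For every $P$, the set $\widehat S$ is self-consistent and contains every supported set. Under (1) and (2),*

$$\mathbb E\left[\max_m\frac{\mathrm{FDP}_{v_m}(\widehat S)}{\alpha_m}\right]\le\mathbb E\left[\max_m\frac{\mathrm{FSP}_{v_m}(\widehat S)}{\alpha_m}\right]\le w(\mathcal H^0).$$

Theorem 1 is the case $M=1$. Because the maximum is inside the expectation, an analyst using equal levels may decide which layer to report after seeing the data.

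With several partitions, the share filter differs from the p-filter. For uniform weights and equal group sizes within each layer, its output is a subset of the p-filter's, since each group it hits in a layer with $G_m$ groups has Simes p-value at most $\alpha_mv_m(\widehat S)/G_m$. In exchange, it bounds the larger error (3) and the maximum over layers.

### 4.1 Comments on power

The filter never discards many small p-values. For a measure that is not identically zero, let $v^{\min}$ be its smallest positive value. Put

$$\Gamma=\sum_{m=1}^M\frac1{\alpha_m}\left(1+\log\frac{v_m([n])}{v_m^{\min}}\right).$$

**Theorem 3.** *Let $v_1,\dots,v_M$ be nonzero submodular measures. For every $P$ and every $t>0$,*

$$w(\{i\notin\widehat S:P_i\le t\})\le\Gamma t.$$

*In particular, with uniform weights and for every $\beta$, the set $\widehat S$ contains all but at most a fraction $\beta\Gamma$ of the discoveries of BH at level $\beta$.*

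The logarithm cannot be dropped for this procedure. Take uniform weights and one partition into $R$ groups, with sizes proportional to $1,1/2,\dots,1/R$. Let $H_R=\sum_{j\le R}1/j$. A set that hits $r$ groups hits one of index at least $r$, and there the threshold is at most $\alpha/H_R$. If all p-values are slightly above $\alpha/H_R$, nothing is reported.

For fixed $M$, fixed levels, and integer-valued measures bounded by a power of $n$, we have $\Gamma=O(\log n)$. A factor of this size is asymptotically free for polynomially sparse Gaussian signals.

**Corollary 2.** *In the setting of Theorem 3, take uniform weights. Let $P_i$ be the two-sided p-values of independent observations $X_i\sim\mathcal N(\theta_i,1)$. Suppose that $k\ge1$ of the means are nonzero, each with $|\theta_i|\ge\sqrt{2\log(n/k)}+h$ for a fixed $h\in\mathbb R$. If $n/k\to\infty$ and $\log\Gamma=o(\sqrt{\log(n/k)})$, then, wherever the signals are located,*

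$$\mathbb E|\widehat S\setminus\mathcal H^0|/k\ge\Phi(h)-o(1).$$

When also $k\to\infty$, the minimax sum of the ordinary FDR and the expected fraction of missed signals in this model is $1-\Phi(h)+o(1)$ [1]. If $|S|$ is one of the layers and the levels tend to zero slowly enough, the share filter attains this value while controlling the error in every layer.

## 5 Optimality

In this section $M=1$ and the weights are uniform.

### 5.1 The signal strength needed to recover a measure

For a set $T$ with $v(T)>0$ and for $\gamma\in(0,1)$, define the *breakdown number*

$$b_\gamma(T)=\min\{|F|:F\subseteq T,\ v(T\setminus F)<\gamma\,v(T)\}.$$

For $v(S)=|S|$ it is about $(1-\gamma)|T|$. It is much smaller when a few members of $T$ carry most of the value.

**Theorem 4.** *Let $v$ be a measure, and let $T\subseteq[n]$ have $|T|=k<n$ and $v(T)>0$. Put $b=b_\gamma(T)$.*

*(a) If $v$ is submodular and*

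$$\max_{i\in T}P_i\le\frac{\alpha\,b}{n\,(1+\log(1/\gamma))},\tag{9}$$

*then the share filter satisfies $v(\widehat S\cap T)\ge\gamma\,v(T)$.*

*(b) There are a measure $v'$ on $[n]$, submodular if $v$ is, and sets $T_1,\dots,T_c\subseteq[n]$ with the following properties. The restriction of $v'$ to each $T_j$ is a relabeled copy of the restriction of $v$ to $T$. For $t\in(0,1)$, let $Q_j$ be the law of independent p-values that are uniform on $[0,t]$ in $T_j$ and uniform on $[0,1]$ elsewhere. Then, for every $\gamma'\in(\gamma,1]$, every procedure $\widetilde S$ that is valid for $v'$ at level $\alpha$ satisfies*

$$\min_jQ_j\{v'(\widetilde S)\ge\gamma'v(T)\}\le\frac{\alpha}{1-\gamma/\gamma'}\left(1+\frac{b}{(n-k)\,t}\right).$$

For example, take $\gamma=1/3$, $\gamma'=2/3$ and $n\ge2k$. If the signals have p-values at most $t=\alpha b/(3n)$, the filter always recovers a third of their value, whatever $v$ is outside $T$. If $t\ge16\alpha b/n$, then in the problem of part (b), no valid procedure reports two thirds of the value with probability above $2\alpha+1/4$ under every $Q_j$.

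The competing procedure may be randomized and may know $t$, $\gamma$ and the list $T_1,\dots,T_c$. The filter uses none of this information. Part (b) is a worst-case statement over extensions of the measure, and it uses validity under dependence. It does not rule out better procedures for a particular measure, or procedures that assume independence.

### 5.2 The role of submodularity

Call a class $\mathcal V$ of measures on finite sets *closed* if it is preserved by the following two operations.

- *Deleting and substituting hypotheses:* replace $v$ by $S\mapsto v(\pi(S))$, where $\pi$ is any map from a finite set into the ground set of $v$. Hypotheses with the same image are *substitutes*, since any one of them yields the same finding.
- *Adding an unrelated hypothesis:* adjoin a new element $0$, and replace $v$ by $S\mapsto v(S\setminus\{0\})+C\cdot\mathbf 1\{0\in S\}$ for any $C>0$.

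The submodular measures form a closed class. For the first operation, this follows from $\pi(A\cup B)=\pi(A)\cup\pi(B)$ and $\pi(A\cap B)\subseteq\pi(A)\cap\pi(B)$.

**Theorem 5.** *For a closed class $\mathcal V$, the following are equivalent.*

*(i) Every member of $\mathcal V$ is submodular.*

*(ii) For every $v\in\mathcal V$ and every $\alpha$, there is a procedure that is valid for $v$ at level $\alpha$ and whose output always contains every supported set.*

*(iii) Statement (ii) holds with validity required only for independent p-values.*

Measures that count conjunctions, such as replicated findings or triangles in a network, are typically not submodular. For these one can still report a single supported set. The next result applies the FDR-linking argument of Su [21].

**Proposition 1.** *Let $v$ be any measure. Under (1) and (2), every procedure whose output is always a supported set has $\mathbb E[\mathrm{FDP}_v]\le\alpha(1+\log(1/\alpha))$. If (9) holds, a supported set of maximum value has value at least $\gamma\,v(T)$.*

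Running this rule at level $\alpha/(2+2\log(1/\alpha))$ makes it valid at level $\alpha$. So the order $\alpha b/n$ in Theorem 4(b) is attainable for every measure, up to a factor logarithmic in $1/\alpha$. We do not claim an efficient algorithm for this rule.

## 6 Algorithm

**Algorithm 1** The share filter

> **Input:** p-values $P$; weights $w$; submodular measures $v_1,\dots,v_M$; levels $\alpha_1,\dots,\alpha_M$.
>
> **Initialize:** $S=[n]$.
>
> **Repeat:** compute the shares of $S$ in each layer, and set $S\leftarrow\{i\in S:P_i\le\tau_i(S)\}$.
>
> **Until** $S$ is empty or unchanged.
>
> **Output:** $S$.

**Theorem 6.** *Algorithm 1 returns $\widehat S$. It can be carried out with at most $Mn^2$ computations of a set $L_\lambda(S)$.*

Each of these computations is a submodular minimization, which takes strongly polynomial time given an oracle for the measure [12]. For a partition no minimization is needed, since $\xi_i(S)=w_i/w(S\cap A_g)$ for $i\in A_g$.

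## 7 Conclusion

The BH procedure, the Simes test and their combination over groups are instances of one rule: divide the amount discovered into shares, and require evidence in proportion to the share. Under PRDS, this rule is valid for any collection of submodular measures, and for one measure it attains the optimal worst-case signal strength up to constants.

Two questions remain. We do not know whether the factor $\log(1/\alpha)$ is necessary for recovering general measures, or how to choose the weights optimally for a given measure. Our results are theoretical, and the performance of the filter on data remains to be studied.

## A Proofs

### A.1 Proof of Lemma 2

Write $\phi_\lambda(A)=v(A)-\lambda w(A)$. Let $S'\subseteq S$ and $\lambda'\le\lambda$. Suppose that $A'$ minimizes $\phi_{\lambda'}$ over subsets of $S'$, and that $A$ minimizes $\phi_\lambda$ over subsets of $S$. By submodularity,

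$$\begin{aligned}\phi_\lambda(A\cup A')-\phi_\lambda(A)&\le v(A')-v(A\cap A')-\lambda'w(A'\setminus A)\\&=\phi_{\lambda'}(A')-\phi_{\lambda'}(A\cap A')\le0.\end{aligned}$$

So $A\cup A'$ also minimizes $\phi_\lambda$ over subsets of $S$. Taking $S'=S$ and $\lambda'=\lambda$ shows that a largest minimizer exists. The general case then gives

$$L_{\lambda'}(S')\subseteq L_\lambda(S).\tag{10}$$

For large $\lambda$ we have $L_\lambda(S)=S$. A set that is a minimizer for all parameters slightly above $\lambda$ is also a minimizer at $\lambda$, by continuity. Together with (10), this shows that $\lambda\mapsto L_\lambda(S)$ is right-continuous. Hence the minimum defining $\xi_i(S)$ is attained, and

$$L_\lambda(S)=\{i\in S:\xi_i(S)\le\lambda w_i\}.$$

Part (b) follows from (10). The hypothesis of (c) says that $S$ minimizes $\phi_c$, so $L_c(S)=S$, which proves (c).

For (a), let $\lambda_1<\dots<\lambda_r$ be the distinct values of $\xi_i(S)/w_i$. Put $L^0=\varnothing$ and $L^j=L_{\lambda_j}(S)$. The set $L^{j-1}$ also minimizes $\phi_{\lambda_j}$. If $\lambda_j>0$, this follows by letting $\lambda\uparrow\lambda_j$. If $\lambda_j=0$, then $j=1$, and it follows from $v\ge0$.

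Given $B\subseteq S$, let $B_j=B\cap(L^j\setminus L^{j-1})$. Minimality of $L^{j-1}$ and then submodularity give

$$\sum_{i\in B_j}\xi_i(S)=\lambda_jw(B_j)\le v(L^{j-1}\cup B_j)-v(L^{j-1})\le v(B\cap L^j)-v(B\cap L^{j-1}).\tag{11}$$

Summing over $j$ proves the inequality in (a). For $B=S$, both steps in (11) are equalities, because $L^{j-1}$ and $L^j$ both minimize $\phi_{\lambda_j}$. ∎

### A.2 Proof of Theorems 1 and 2 and Corollary 1

By Lemma 2(b) and monotonicity of the measures, $\tau_i(S')\le\tau_i(S)$ whenever $i\in S'\subseteq S$. This includes the infinite values, since a zero share stays zero as the set grows. A union of self-consistent sets is therefore self-consistent, and so is $\widehat S$.

Let $S$ be supported at threshold $t$. Lemma 2(c), with $c=\alpha_mv_m(S)/t$, gives $\tau_i^m(S)\ge t\ge P_i$ for all $i\in S$ and all $m$. So $S$ is self-consistent, and $S\subseteq\widehat S$.

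Lowering p-values preserves self-consistency, so it can only enlarge $\widehat S=\widehat S(P)$. Hence

$$f_i(P)=\min\{1,\ \tau_i(\widehat S(P)\cup\{i\})\}$$

is nonincreasing in $P$. It is positive, because a positive share implies a positive value of the measure. If $i\in\widehat S$, then $P_i\le f_i(P)\le\tau_i^m(\widehat S)$ for every $m$. By (7),

$$\frac{\mathrm{FSP}_{v_m}(\widehat S)}{\alpha_m}=\sum_{i\in\widehat S\cap\mathcal H^0}\frac{w_i}{\tau_i^m(\widehat S)}\le\sum_{i\in\mathcal H^0}w_i\,\frac{\mathbf 1\{P_i\le f_i(P)\}}{f_i(P)}.$$

The right side does not depend on $m$, and its mean is at most $w(\mathcal H^0)$ by Lemma 1. With (6), this proves both theorems.

For Corollary 1, we use Edmonds' theorem [9]. It states that, for a matroid rank $v$, the nonnegative vectors satisfying the constraints of Lemma 2(a) are exactly the convex combinations of indicator vectors of bases of $S$. So the random basis $B$ exists. Its size is $v(\widehat S)$, and the conditional mean of its false discovery proportion given $P$ is $\mathrm{FSP}_v(\widehat S)$. Theorem 1 completes the proof. ∎

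### A.3 Proof of Theorem 3 and Corollary 2

We first describe a peeling process, which uses only monotonicity of the measures. Fix $t>0$ and start from a set $T$. While the current set $S$ is not $t$-robust, choose a layer $m$ and a set $F\subseteq S$ violating (4), and delete $F$. Such an $F$ is nonempty, and $v_m(S)>0$. Writing $\delta=1-v_m(S\setminus F)/v_m(S)$, we have

$$w(F)<t\,\delta/\alpha_m.\tag{12}$$

The process ends at a $t$-robust set $K\subseteq T$.

Consider the first $r$ steps that use layer $m$. Let $x_1\ge\dots\ge x_r>0$ be the values of $v_m$ just before these steps, and let $\delta_1,\dots,\delta_r$ be the relative losses. For $j<r$ we have $\delta_j\le1-x_{j+1}/x_j\le\log(x_j/x_{j+1})$. Also $\delta_r\le1$. Therefore

$$\sum_{j=1}^r\delta_j\le1+\log\frac{v_m(T)}{x_r}.\tag{13}$$

For Theorem 3, take $T=\{i:P_i\le t\}$. Since $x_r\ge v_m^{\min}$, (12) and (13) give $w(T\setminus K)\le\Gamma t$. The set $K$ is supported, so $K\subseteq\widehat S$ by Theorem 2. This proves the first claim. If BH at level $\beta$ makes $k\ge1$ discoveries, take $t=\beta k/n$ to see that at most $\beta\Gamma k$ of them are missed.

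For Corollary 2, put $\varepsilon=1/\log(n/k)$ and $t=\varepsilon k/(n\Gamma)$. Define $z$ by $2(1-\Phi(z))=t$. The bound $2(1-\Phi(z))\le e^{-z^2/2}$ gives, for large $n/k$,

$$z\le\sqrt{2\log(n/k)+2\log(\Gamma/\varepsilon)}\le\sqrt{2\log(n/k)}+\frac{\log(\Gamma/\varepsilon)}{\sqrt{2\log(n/k)}}.$$

The last term tends to zero. Each signal therefore has $P_i\le t$ with probability at least $\Phi(|\theta_i|-z)\ge\Phi(h)-o(1)$. By Theorem 3, at most $n\Gamma t=\varepsilon k$ hypotheses with $P_i\le t$ are missed. ∎

### A.4 Proof of Theorem 4

**Part (a).** Let $t$ be the right side of (9), and peel $T$ as in Section A.3. Suppose that $v(K)<\gamma v(T)$. Let step $r$ be the first after which the value is below $\gamma v(T)$. By then at least $b$ elements have been deleted, and $x_r\ge\gamma v(T)$. By (12) and (13),

$$\frac bn<\frac t\alpha\,(1+\log(1/\gamma))=\frac bn,$$

which is a contradiction. So $K$ is a supported subset of $T$ with $v(K)\ge\gamma v(T)$. By Theorem 1, $K\subseteq\widehat S$.

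**Part (b).** Choose $F\subseteq T$ with $|F|=b$ and $v(T\setminus F)<\gamma v(T)$. Put $c=1+\lfloor(n-k)/b\rfloor$. Let $F_1=F$, and choose disjoint sets $F_2,\dots,F_c\subseteq[n]\setminus T$ of size $b$. Let $\pi$ be the identity on $T$, and let it map each $F_j$ bijectively onto $F$. Writing $U=T\cup F_2\cup\dots\cup F_c$, define

$$v'(S)=v(\pi(S\cap U)),\qquad T_j=(T\setminus F)\cup F_j.$$

Then $v'$ is a measure, it is submodular if $v$ is, and its restriction to each $T_j$ is the required copy.

We now construct a PRDS law under which all of $F_1,\dots,F_c$ are null. Let $Q_0$ be the law of independent p-values that are uniform on $[0,t]$ in $T\setminus F$, on $(t,1]$ in $F_1\cup\dots\cup F_c$, and on $[0,1]$ outside $U$. Put $q=1/(1+(c-1)t)$, and let

$$Q=q(1-t)\,Q_0+qt\sum_{j=1}^cQ_j,\qquad\mathcal H^0=[n]\setminus(T\setminus F).$$

The mixture weights sum to one. A null p-value outside $U$ is uniform and independent of all the others, so it satisfies (1) and (2).

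Now fix $i\in F_j$. The density of $P_i$ under $Q$ equals $q+(c-1)qt=1$, both on $[0,t]$ and on $(t,1]$. So $P_i$ is uniform. Given $P_i=u$, the other coordinates have law

$$q\,Q_j^{-i}+qt\sum_{l\ne0,j}Q_l^{-i}\quad\text{if }u\le t,\qquad\qquad q\,Q_0^{-i}+qt\sum_{l\ne0,j}Q_l^{-i}\quad\text{if }u>t,$$

where the superscript means that coordinate $i$ is omitted. The product law $Q_0^{-i}$ is stochastically larger than $Q_j^{-i}$. Hence $Q\{P\in D\mid P_i=u\}$ is nondecreasing in $u$ for every nondecreasing set $D$. Averaging over $u$ gives (2).

For every $S$ we have $v'(S\setminus\mathcal H^0)\le v(T\setminus F)<\gamma v(T)$. On the event $E=\{v'(\widetilde S)\ge\gamma'v(T)\}$, it follows that $\mathrm{FDP}_{v'}(\widetilde S)\ge1-\gamma/\gamma'$. Validity under $Q$ gives

$$\alpha\ge(1-\gamma/\gamma')\,Q(E)\ge(1-\gamma/\gamma')\,cqt\,\min_{j\ge1}Q_j(E).$$

Finally, $1/(cqt)\le1+1/(ct)$ and $c\ge(n-k)/b$. ∎

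### A.5 Proof of Theorem 5

Theorem 1 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. Then there are $v\in\mathcal V$, sets $A\subseteq B$ and an element $i\notin B$ with

$$v(A\cup\{i\})-v(A)<v(B\cup\{i\})-v(B).$$

Add an unrelated hypothesis $0$ of value $C$. For $X\in\{A,B\}$, put

$$\ell_X=\frac{v(X\cup\{i\})-v(X)}{C+v(X\cup\{i\})}.$$

For large $C$ we have $\ell_A<\ell_B$. Fix such a $C$, a number $\ell\in(\ell_A,\ell_B)$ and an integer $r\ge1/\ell$.

Form a new ground set with $r$ substitutes for each element of $B\cup\{0\}$ and $N$ substitutes for $i$. The resulting measure lies in $\mathcal V$, and there are $n=N+r(|B|+1)$ hypotheses. Choose $N$ so large that $N\ell_B/(n\ell)>1$. Let the substitutes for $i$ be the nulls, with independent uniform p-values. Let all other p-values be zero.

Every set is $(\alpha/n)$-robust, so the set of all signals is supported. For a null $j$, let $S_j$ consist of $j$ and all substitutes for the elements of $A\cup\{0\}$. Deleting a nonempty $F\subseteq S_j$ with $|F|<r$ removes at most a fraction $\ell_A$ of the value, since every element of $A\cup\{0\}$ keeps a substitute. Deleting a larger $F$ removes at most a fraction $1\le\ell r$. In both cases the relative loss is at most $\ell|F|$. So $S_j$ is $t$-robust for $t=\alpha/(n\ell)$, and it is supported whenever $P_j\le t$.

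Consider a procedure whose output contains every supported set. If some null p-value is at most $t$, the procedure reports all signals and at least one null, so its FDP equals $\ell_B$. For small $\alpha$, therefore,

$$\frac{\mathbb E[\mathrm{FDP}]}{\alpha}\ge\frac{\ell_B}{\alpha}\left(1-\Big(1-\frac{\alpha}{n\ell}\Big)^N\right).$$

As $\alpha\to0$, the right side tends to $N\ell_B/(n\ell)>1$. Hence (iii) fails. ∎

### A.6 Proof of Proposition 1

Let $W=\sup_{t>0}w(\{i\in\mathcal H^0:P_i\le t\})/t$. By (5), every supported set has $\mathrm{FDP}_v\le\min\{1,\alpha W\}$.

The Simes inequality gives $\mathbb P\{W>x\}\le1/x$ for $x\ge1$. To derive it from Theorem 1, use the submodular measure $u(S)=\mathbf 1\{S\cap\mathcal H^0\ne\varnothing\}$ at level $1/x$. If $W>x$, some nonempty set $\{i\in\mathcal H^0:P_i\le t\}$ is supported for $u$, and so the share filter for $u$ has $\mathrm{FDP}_u=1$. It follows that

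$$\mathbb E[\min\{1,\alpha W\}]=\int_0^1\mathbb P\{\alpha W>y\}\,dy\le\int_0^1\min\{1,\alpha/y\}\,dy=\alpha(1+\log(1/\alpha)).$$

For the second claim, note that the supported set $K$ in the proof of Theorem 4(a) was constructed without using submodularity. ∎

### A.7 Proof of Theorem 6

If the current set $S$ contains $\widehat S$, then $P_i\le\tau_i(\widehat S)\le\tau_i(S)$ for every $i\in\widehat S$. So no member of $\widehat S$ is ever deleted. The final set is self-consistent, and therefore it equals $\widehat S$.

To compute the shares of $S$ in one layer, we use the decomposition method of [10]. Recall the chain $L^0\subset\dots\subset L^r$ from Section A.1. Given two of its members $A\subsetneq B$, starting with $\varnothing$ and $S$, set

$$\lambda=\frac{v(B)-v(A)}{w(B\setminus A)}$$

and compute $L_\lambda(S)$. By the equality case of (11), $\lambda$ is the $w$-weighted average of the ratios $\xi_i(S)/w_i$ over $B\setminus A$. If these ratios are all equal, then $L_\lambda(S)=B$, and their common value is $\lambda$. Otherwise $A\subsetneq L_\lambda(S)\subsetneq B$, and we recurse on the two new pairs.

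This takes $2r-1\le2|S|-1$ computations. The sets processed by Algorithm 1 have distinct sizes, so the total is at most $M\sum_{s=1}^n(2s-1)=Mn^2$. ∎
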